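\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Round}{Round}

\title{Accelerating SignSVRG: the optimal exponent\\ of constant-step sign methods is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study methods that, like SignSGD and SignSVRG, move each coordinate by $\pm\gamma$ at every iteration. On smooth convex finite sums SignSVRG converges at rate $1/T$, and we ask how far this can be accelerated. In high dimension, the best possible rate is $\log T/T^{4/3}$, up to universal constants. A dithered variance reduction method attains it, and no randomized rule for choosing the signs improves on it. For deterministic rules, the exponent $4/3$ persists under every step-size schedule whose total variation is at most $T^{-2/3}$ times the radius of the problem. The exponent in this threshold is sharp.
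\end{abstract}

\section{Introduction}

This note is about the extent to which sign-based methods can be accelerated. The problem is
\begin{equation*}
\min_{x\in\R^d}\Big\{f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation*}
with smooth convex $f_i$, and the methods have the form
\begin{equation}\label{eq:sign}
x_{t+1}=x_t-\gamma s_t,\qquad s_t\in\{-1,0,1\}^d. \tag{Sign}
\end{equation}

SignSGD \cite{bernstein} takes for $s_t$ the sign of a stochastic gradient, and it may fail to converge on finite sums \cite{karimireddy}. Adding noise under the sign reduces its bias \cite{chen}. Chzhen and Schechtman \cite{cs} observed that uniform noise removes the bias altogether, and combined this with SVRG. Their method, SignSVRG, has rate $O(1/T)$ on smooth convex functions. They also gave a heuristic argument that its constant speed precludes linear rates.

Later work improved the dependence on $n$ for non-convex sums \cite{jiang} and proved lower bounds for non-convex stochastic problems \cite{tao1,tao2}. Linear rates under strong convexity are available when the step is rescaled by the gradient \cite{leplat}, but such methods are no longer of the form \eqref{eq:sign}. For general smooth convex functions we know of no rate better than $1/T$ for \eqref{eq:sign}.

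Gradient descent and SVRG can both be accelerated from $1/T$ to $1/T^2$ \cite{nesterov,katyusha}. It is therefore natural to ask: \emph{what is the best rate of \eqref{eq:sign}, over all rules for choosing the signs?}

\textbf{Contributions.} Suppose that the gradients are $L$-Lipschitz and $\|x_1-x_*\|_\infty\le R$. We show that in high dimension the answer is
\[
\Theta\Big(LdR^2\,\frac{\log T}{T^{4/3}}\Big).
\]
Theorem~\ref{thm:upper} attains this rate with $O(T)$ component gradients when $n\le T^{2/3}$. Theorem~\ref{thm:lower} is the matching lower bound. It allows exact gradients, unlimited memory, randomization and an arbitrary output.

Theorem~\ref{thm:schedule} concerns varying step-sizes, for which the iterates no longer lie on a grid. Deterministic methods cannot improve the exponent when $\sum_t|\gamma_{t+1}-\gamma_t|\le RT^{-2/3}$, and they can as soon as this budget is polynomially larger.

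\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $u^j$ for the $j$-th coordinate of $u$, and we set $\sign(0)=1$. We translate the problem so that $x_1=0$. The point $x_*$ is a minimizer, $f_*=f(x_*)$, and $B(y,u)=f(y)-f(u)-\ip{\nabla f(u)}{y-u}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ involve only universal constants. ``$T$ large'' means that $T$ exceeds a universal constant.

\section{The core idea: walking between accelerated query points}\label{sec:core}

We run an accelerated method on auxiliary variables, and use sign steps to carry the iterate to the places where a gradient is needed.

\begin{assumption}\label{ass}
Each $f_i$ is convex and satisfies
\[
\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|_\infty\le L_1\|x-y\|_1 .
\]
A known closed convex set $\cZ\subset[-R,R]^d$ contains $0$ and $x_*$, and $\|z\|\le R_2$ on $\cZ$.
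\end{assumption}

One can always take $L_1\le L\le dL_1$. For $y\in\R^d$, let $\bar y$ be a nearest vector of odd multiples of $\gamma$, and define
\[
\Round(y)=\bar y+\gamma\sign(y-\bar y+\gamma U),\qquad U\sim\mathrm{Unif}([-1,1]^d).
\]
This is the dithered sign of \cite{cs}, applied to a position instead of a gradient. It rounds the coordinates of $y$ to adjacent points of $2\gamma\Z$, independently, without bias and with variance at most $\gamma^2$.

\begin{lemma}\label{lem:round}
Let Assumption~\ref{ass} hold and put $\delta=dL_1\gamma^2$.
\begin{enumerate}
\item[(i)] If $u=\Round(y)$, then $\E B(y,u)\le\delta$ and $\E f(u)\le f(y)+\delta$.
\item[(ii)] Let $x,u\in2\gamma\Z^d$ and $\|x-u\|_\infty\le M\gamma$ with $M$ even. Then $M$ iterations of $x\gets x-\gamma\sign(x-u)$ end at $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $u^j$ by $y^j$ changes $\partial_jf(u)$ by at most $L_1|u^j-y^j|$ and makes it independent of $u^j$. Hence $\E\ip{\nabla f(u)}{u-y}\le\delta$. The left side is the sum of $\E B(y,u)$ and $\E f(u)-f(y)$, which are both non-negative. For (ii), each coordinate reaches its target after an even number of steps and then returns to it every second step.
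\end{proof}

The next lemma is the usual one-step inequality behind \cite{at,katyusha}, with the gradient taken at a shifted point as in \cite{dgn}.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass} hold. Let $\tau>0$, $\beta\ge0$, $\tau+\beta\le1$ and $0<\eta\le1/(4L\tau)$. Fix $w,\tilde x,u\in\R^d$ and $z\in\cZ$. Let $v$ be a random vector with $\E v=\nabla f(u)$ and $\tau\eta\,\E\|v-\nabla f(u)\|^2\le\beta B(\tilde x,u)$. Set
\[
y=(1-\tau-\beta)w+\tau z+\beta\tilde x,\qquad z^+=\Pi_{\cZ}(z-\eta v),\qquad w^+=y+\tau(z^+-z).
\]
Then
\begin{align*}
\E f(w^+)-f_*\le{}&(1-\tau-\beta)(f(w)-f_*)+\beta(f(\tilde x)-f_*)\\
&+\frac{\tau}{2\eta}\big(\|z-x_*\|^2-\E\|z^+-x_*\|^2\big)+2B(y,u).
\end{align*}
\end{lemma}
\begin{proof}
The function $h=B(\cdot,u)$ is non-negative with $L$-Lipschitz gradient, so $\|\nabla h\|^2\le2Lh$. The descent lemma and Young's inequality give
\[
h(w^+)\le2h(y)+L\tau^2\|z^+-z\|^2 .
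\]
The function $\ell=f-h$ is an affine minorant of $f$, and $w^+=(1-\tau-\beta)w+\tau z^++\beta\tilde x$. Thus
\[
\ell(w^+)\le(1-\tau-\beta)f(w)+\beta f(\tilde x)-\beta B(\tilde x,u)+\tau f_*+\tau\ip{\nabla f(u)}{z^+-x_*}.
\]
Put $\xi=\nabla f(u)-v$. The projection inequality and Young's inequality give
\[
\ip{\nabla f(u)}{z^+-x_*}\le\frac{\|z-x_*\|^2-\|z^+-x_*\|^2}{2\eta}-\frac{\|z^+-z\|^2}{4\eta}+\ip{\xi}{z-x_*}+\eta\|\xi\|^2 .
\]
Combine the three displays and take expectations.
\end{proof}

Iterate Lemma~\ref{lem:step} from $w_0=z_0=0$ with exact gradients, $\beta=0$, $\eta=1/(4L\tau)$ and $\cZ=[-R,R]^d$. Suppose that the query points satisfy $\|u_k-y_k\|_\infty\le h$. Summation by parts gives $\sum_{k<K}q^{K-1-k}(Z_k-Z_{k+1})\le\max_kZ_k$ for $q\in[0,1]$ and $Z_k\ge0$. Therefore
\begin{equation}\label{eq:basic}
f(w_K)-f_*\le Ld\Big(e^{-\tau K}R^2+8\tau^2R^2+\frac{h^2}{\tau}\Big),\qquad \|y_{k+1}-y_k\|_\infty\le4\tau R .
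\end{equation}

\textbf{Where the exponent comes from.} Ignore logarithms and take $\gamma\approx R/T$. A speed limit alone is harmless: with $h=0$ and $\tau\approx1/T$, Eq.~\eqref{eq:basic} gives $T^{-2}$. Sign steps also force $h\approx\gamma$, and then the same $\tau$ gives only $1/T$. Spending $m$ steps on each query allows $\tau\approx m/T$ and gives $m^2/T^2+1/(mT)$. The best choice is $m=T^{1/3}$, with error $T^{-4/3}$.

\section{Sign methods and the class of functions}

\begin{definition}
A \emph{sign method} has a deterministic schedule $\gamma_1,\dots,\gamma_T\ge0$ and iterates $x_1=0$, $x_{t+1}=x_t-\gamma_ts_t$. The vector $s_t\in\{-1,0,1\}^d$ is any measurable function of a random seed and of the values and gradients of $f$ at $x_1,\dots,x_t$. After the answer at $x_T$, the method outputs any $\hat x\in\R^d$. It has \emph{constant step} if $\gamma_t\equiv\gamma>0$, and it is \emph{deterministic} if it ignores the seed.
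\end{definition}

Let $\cF(L,R)$ be the class of convex functions on $\R^d$ with $L$-Lipschitz gradient and a minimizer in $[-R,R]^d$. Taking $f_i=f$ transfers lower bounds on this class to finite sums. In particular, they apply to SignSGD, its momentum variants, and both variants of SignSVRG.

\paragraph{On the choice of the radius.}
The $\ell_\infty$-norm determines how many sign steps are needed to reach a point. The resulting scale $LdR^2$ is the familiar $L\|x_*\|^2$ for a minimizer whose coordinates have size $R$. In this unit, gradient descent guarantees $O(1/T)$ and Nesterov's method guarantees $O(1/T^2)$.

\section{Main results: accelerated SignSVRG and its optimality}

Algorithm~\ref{alg} combines Section~\ref{sec:core} with the attraction to the reference point of \cite{katyusha} and the random refresh of \cite{loopless}. To \emph{walk to} a point means to perform $10m$ sign steps as in Lemma~\ref{lem:round}(ii). All gradients are evaluated on the trajectory.

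\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Accelerated SignSVRG}\label{alg}
\KwIn{$T,\gamma,L,R,\cZ$}
$m\gets\lfloor\min\{T^{1/3},R/(2\gamma)\}\rfloor$, \ $K\gets\lfloor(T-1)/(40m)\rfloor$, \ $\tau\gets m\gamma/R$\;
$\beta\gets\min\{1/2,m/n\}$, \ $p\gets\beta+\tau/2$, \ $\eta\gets\min\{1,\beta m\}/(4L\tau)$\;
$w_0,z_0,\tilde x_0\gets0$; compute $\nabla f(\tilde x_0)$\;
\For{$k=0,\dots,2K-1$}{
$y_k\gets(1-\tau-\beta)w_k+\tau z_k+\beta\tilde x_k$; walk to $u_k=\Round(y_k)$\;
draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,n\}$\;
$v_k\gets\nabla f(\tilde x_k)+\frac1m\sum_{j}(\nabla f_{i_j}(u_k)-\nabla f_{i_j}(\tilde x_k))$\;
$z_{k+1}\gets\Pi_{\cZ}(z_k-\eta v_k)$, \ $w_{k+1}\gets y_k+\tau(z_{k+1}-z_k)$\;
walk to $u_k'=\Round(w_{k+1})$\;
with probability $p$, set $\tilde x_{k+1}\gets u'_k$ and compute $\nabla f(\tilde x_{k+1})$; otherwise $\tilde x_{k+1}\gets\tilde x_k$\;
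}
\KwOut{$\hat x=\tilde x_k$, with $k$ uniform in $\{K,\dots,2K-1\}$}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and $200R/T\le\gamma\le R/2$. Algorithm~\ref{alg} makes fewer than $T$ steps, all in $\{-\gamma,\gamma\}^d$. It uses at most $n+T+n\gamma T/R$ component gradients in expectation, and
\[
\E f(\hat x)-f_*\lesssim LR_2^2\Big(e^{-\frac{\gamma T}{100R}}+\frac{\gamma}{RT^{1/3}}+\frac{\gamma n}{RT}\Big)+dL_1R^2\Big(\frac{\gamma}{RT^{1/3}}+\frac{\gamma^2}{R^2}\Big).
\]
\end{theorem}
\begin{proof}
We first check that every walk reaches its target. The cube of radius $2\gamma\lceil R/(2\gamma)\rceil\le2R$ is convex and almost surely stable under rounding, so it contains all $w_k,y_k,z_k,\tilde x_k$. We claim that $\beta\|w_k-\tilde x_k\|_\infty\le3\tau R=3m\gamma$. This is clear initially and after a refresh. Otherwise it follows by induction from
\[
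w_{k+1}-\tilde x_k=(1-\tau-\beta)(w_k-\tilde x_k)+\tau(z_{k+1}-\tilde x_k).
\]
Hence $\|y_k-w_k\|_\infty\le6m\gamma$. Also $\|w_{k+1}-y_k\|_\infty\le2m\gamma$. Consecutive targets are thus within $6m\gamma+4\gamma\le10m\gamma$, and Lemma~\ref{lem:round}(ii) applies. There are $40mK<T$ steps and $n+2K(2m+pn)$ expected gradient evaluations, which gives the stated cost.

By co-coercivity of each $\nabla f_i$, the variance of $v_k$ given $u_k$ and the past is at most $(2L/m)B(\tilde x_k,u_k)$. So Lemma~\ref{lem:step} applies conditionally. Put
\[
W_k=\E f(w_k)-f_*,\quad X_k=\E f(\tilde x_k)-f_*,\quad Z_k=\E\|z_k-x_*\|^2,\quad \Phi_k=(1-p)W_k+X_k .
\]
Lemma~\ref{lem:round}(i) gives $X_{k+1}\le(1-p)X_k+p(W_{k+1}+\delta)$. Since $1-\tau-\beta\le(1-\tau/2)(1-p)$ and $1-p+\beta=1-\tau/2$, the two lemmas yield
\begin{equation}\label{eq:pot}
\Phi_{k+1}\le(1-\tau/2)\Phi_k+\frac{\tau}{2\eta}(Z_k-Z_{k+1})+3\delta .
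\end{equation}
We have $\Phi_0\le LR_2^2$ and $Z_k\le4R_2^2$. As for \eqref{eq:basic},
\[
\Phi_K\le e^{-\tau K/2}LR_2^2+2\tau R_2^2/\eta+6\delta/\tau .
\]
Moreover $m\le T/400$, so $K\ge T/(50m)$ and $\tau K\ge\gamma T/(50R)\ge2$. Summing \eqref{eq:pot} over $K\le k<2K$ now gives
\[
\E f(\hat x)-f_*\le\frac1K\sum_{k=K}^{2K-1}\Phi_k\le e^{-\tau K/2}LR_2^2+\frac{8R_2^2}{\eta K}+\frac{12\delta}{\tau}.
\]
To conclude, note that $1/\eta\le8L\tau(1+n/m^2)$, so that $1/(\eta K)\lesssim L\gamma(m^2+n)/(RT)$, and that $\delta/\tau=dL_1\gamma R/m$.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, let $T$ be large and take $\gamma=200R\log T/T$. With $O(T+n\log T)$ component gradients in expectation,
\[
\E f(\hat x)-f_*\lesssim \mathsf S\,\log T\Big(\frac1{T^{4/3}}+\frac n{T^2}\Big).
\]
Here $\mathsf S=LdR^2$ if $\cZ=[-R,R]^d$, and $\mathsf S=L_1dR^2$ if $\cZ$ is the Euclidean ball of radius $R$.
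\end{corollary}

The second case is the normalization of \cite[Corollary 2]{cs}, whose bound is at best $(\E\sqrt{f(\hat x)-f_*})^2\lesssim L_1dR^2/T$. That result needs convexity only of $f$, whereas we use convexity of each $f_i$. Our optimality claims concern the first case.

\subsection{A matching lower bound}

Algorithm~\ref{alg} takes gradients at only $O(T^{2/3})$ of its $T$ iterates. Using the others cannot improve the rate.

\begin{theorem}\label{thm:lower}
Let $T$ be large and $d\ge T^4$. For every randomized sign method with constant step $\gamma$, there is $f\in\cF(L,R)$ such that
\[
\E f(\hat x)-f_*\gtrsim LdR^2\min\Big\{1,\ e^{-C\gamma T/R}+\frac{\gamma}{RT^{1/3}}+\frac{\gamma^2}{R^2}\Big\}\gtrsim LdR^2\,\frac{\log T}{T^{4/3}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:const}. The middle term comes from a chain of $N$ hidden directions, each supported on a fraction $1/N$ of the coordinates. Discovering the next direction requires about $\sqrt N$ steps along the current one. The whole chain therefore takes $N^{3/2}$ steps, and $N\approx T^{2/3}$.

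In the classical chain, each link lowers the function by a fixed amount, which limits the number of links. We couple each sparse move to a dense move that sign steps cannot follow accurately. The tracking error restores the height lost at each link.

\subsection{On varying step-sizes}

\begin{theorem}\label{thm:schedule}
Let $T$ be large. Consider deterministic sign methods with $\gamma_t\le R$ and $\sum_{t<T}|\gamma_{t+1}-\gamma_t|\le\mathsf VR$.
\begin{enumerate}
\item[(a)] If $\mathsf V\le T^{-2/3}$ and $d\ge T^{10}$, then for every such method some $f\in\cF(L,R)$ has
\[
f(\hat x)-f_*\gtrsim \frac{LdR^2}{T^{4/3}\log^6T}.
\]
\item[(b)] If $T^{-2/3}\le\mathsf V\le1$, then some such method satisfies, for all $f\in\cF(L,R)$,
\[
f(\hat x)-f_*\lesssim \frac{LdR^2\log^4T}{\mathsf VT^2}.
\]
\end{enumerate}
\end{theorem}

Part (a) covers any warm-up followed by any decay with peak at most $RT^{-2/3}/2$. This peak is nearly $T^{1/3}$ times the step of Corollary~\ref{cor}. By part (b), the budget $\mathsf V=T^{-2/3+\varepsilon}$ already gives the exponent $4/3+\varepsilon$, for $0<\varepsilon\le 2/3$. Part (a) is proved in Appendix~\ref{app:sched}.

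\begin{proof}[Proof of (b)]
Put
\[
b=\lceil16\log T\rceil,\quad M=2\lceil\mathsf V^{-1/2}\rceil,\quad K=\Big\lfloor\frac{T-1}{3bM}\Big\rfloor,\quad \tau=\frac{2\log T}{K},\quad \gamma=\frac{8\tau R}{bM}.
\]
The schedule has $K$ rounds. A round consists of $M$ steps of size $\gamma(1+2^{-i}/M)$ for each $i=1,\dots,b$, followed by $2bM$ steps of size $\gamma$. Any leftover steps have size $\gamma$. The total variation is at most $K\gamma/M\le R/M^2\le\mathsf VR$.

In each coordinate, one round realizes any displacement of size at most $bM\gamma=8\tau R$ to precision $h=2^{-b}\gamma$. Indeed, write the displacement as $(2j+r)\gamma$ with $j\in\Z$, $|2j|\le bM$ and $|r|\le1$. Choose signs $\epsilon_i$ with $|r-\sum_i\epsilon_i2^{-i}|\le2^{-b}$. Take the $i$-th group of steps in direction $\epsilon_i$, and use the last group to move by $(2j-M\sum_i\epsilon_i)\gamma$.

Since $4\tau R+h\le8\tau R$, the iterate can follow the points $y_k$ of \eqref{eq:basic} to precision $h$. Output $w_K$ and use $\tau\lesssim M\log^2T/T$.
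\end{proof}

\subsection{On strongly convex functions}

The heuristic of \cite{cs} about linear rates can be made rigorous by a short argument, which also gives the last term in Theorem~\ref{thm:lower}. It rests on the grid and the finite reach of the iterates. The same two obstructions are used in \cite{tao2} for sign updates with momentum.

\begin{proposition}\label{prop:sc}
Let $d,T\ge1$. For every sign method with constant step $\gamma$, some $(L/4)$-strongly convex $f\in\cF(L,R)$ has $\E f(\hat x)-f_*\gtrsim Lds^2$, where $s=\max\{R/T,\min(\gamma,R)\}$.
\end{proposition}
\begin{proof}
The coordinates of the iterates lie in $\{j\gamma:|j|<T\}$, so they avoid a fixed interval $(\alpha,\alpha+s)\subset[0,R]$. Fix a smooth $\chi$ supported in $(0,1)$ with $\chi(1/2)=0\ne\chi'(1/2)$ and $|\chi''|\le1/4$. Set
\[
h_\pm(r)=\tfrac14(r-\tfrac12)^2\pm\chi(r),\qquad f_\pm(x)=Ls^2\sum_jh_\pm\big((x^j-\alpha)/s\big).
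\]
We have $h_\pm''\in[1/4,3/4]$, and each $h_\pm$ attains a negative minimum in $(0,1)$. The method receives the same answers on $f_+$ and $f_-$. Since $f_++f_-\ge0$ and $\min f_\pm\le-cLds^2$, one of the two functions has the stated error.
\end{proof}

\subsection{Connection with the inexact oracles of \cite{dgn}}

Devolder, Glineur and Nesterov showed that gradients at shifted points form an inexact oracle, and that accelerated methods must accumulate the errors of a worst-case inexact oracle. The term $h^2/\tau$ in \eqref{eq:basic} is this accumulation, and our tuning of $\tau$ is in the spirit of their intermediate methods \cite{dgn2}. Their lower bound does not apply here, because our oracle is exact and the method chooses its own shifts. It also does not charge for travel, which is what produces the exponent $4/3$.

Our lower bounds borrow several tools. These are the resisting oracle for a maximum of affine functions \cite{ny}, its local smoothing \cite{gn}, random hidden directions \cite{ws}, and smooth convex interpolation \cite{thg}. Lemma~\ref{lem:grid} is a simple relative of the least common denominator estimates of \cite{rv}.

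\section{Conclusion}

Constant-step sign methods can be accelerated, but in high dimension only to the rate $\log T/T^{4/3}$. For deterministic methods, slowly varying steps do not change the exponent.

Algorithm~\ref{alg} needs $L$ and $R$, and it keeps its auxiliary vectors in full precision. Only the updates of the iterate are one-bit. We have not determined the rate in moderate dimension, the rate of randomized methods with varying or random step-sizes, or whether Theorem~\ref{thm:schedule}(b) is optimal for intermediate $\mathsf V$.

\appendix

\section{Common setup for the lower bounds}

The notation of the appendices is independent of that of Algorithm~\ref{alg}. ``With high probability'' (w.h.p.) means with probability tending to one as $T\to\infty$, uniformly in the other parameters.

\paragraph{Coordinates and scaling.}
Given $N\le T$, take a multiple $D$ of $N$ in $[d/4,d/2]$. Our functions depend only on $2D$ coordinates, written $x=(x',y)\in\R^D\times\R^D$. Each factor is viewed as a subspace of $\R^{2D}$. Gradients and distances refer to the normalized structure
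\[
\ip{x}{\tilde x}=\frac1D\sum_jx^j\tilde x^j,\qquad |x|^2=\ip xx .
\]
Lengths are measured in a unit $\varrho>0$. Suppose that $f$ is convex, has $\Lambda$-Lipschitz gradient in this structure, and has a minimizer with $\|x_*\|_\infty\le R/\varrho$. Then
\begin{equation}\label{eq:scale}
x\mapsto\frac{LD\varrho^2}{\Lambda}f(x/\varrho)\quad\text{belongs to }\cF(L,R).
\end{equation}

Split the coordinates of $x'$ into $N$ equal blocks. The vector $\sigma_k$ is always supported on block $k$, with entries in $[-\sqrt N,\sqrt N]$. The vector $\nu_k$ always lies in the $y$-space. We write
\[
a_k(x)=\ip{\sigma_k}{x},\qquad b_k(x)=\ip{\nu_k}{x},\qquad E=\Span(\nu_k)_k .
\]
The speed limit enters through
\begin{equation}\label{eq:speed}
|a_k(x)-a_k(\tilde x)|\le\|x-\tilde x\|_\infty/\sqrt N .
\end{equation}
If $\sigma_k$ has independent uniform entries $\pm\sqrt N$, and $\nu$ has independent centered entries in $[-1,1]$, then Hoeffding's inequality gives, for fixed $x$ and $r$,
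\begin{equation}\label{eq:hoeff}
\Prob(|a_k(x)|>s)\le2e^{-s^2D/(2\|x\|_\infty^2)},\qquad \Prob(|\ip\nu r|>s)\le2e^{-s^2D/(2|r|^2)} .
\end{equation}

\paragraph{Smoothing.}
For convex $\varphi$, the Moreau envelope is $M_\lambda\varphi(x)=\min_\xi\{\varphi(\xi)+|x-\xi|^2/(2\lambda)\}$. It is convex, has $(1/\lambda)$-Lipschitz gradient, and has the same minimum and minimizers as $\varphi$. Its gradient is $(x-\xi)/\lambda$, where $\xi$ is the minimizing (proximal) point. If $\varphi$ is $G$-Lipschitz, then $|x-\xi|\le\lambda G$. If $\varphi\ge\ell$ with $\ell$ affine, then $M_\lambda\varphi\ge\ell-\lambda|\nabla\ell|^2/2$.

We use the following form of the interpolation theorem of \cite{thg}.

\begin{lemma}\label{lem:interp}
Let $\mathcal L$ be a finite family of affine functions and $\mu>0$. There is a convex $f\ge\max_{\ell\in\mathcal L}\ell$ with $(1/\mu)$-Lipschitz gradient and the following property. If a point $x$ and a function $\ell_x\in\mathcal L$ satisfy
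\begin{equation}\label{eq:interp}
\ell_x(x)\ge\ell(x)+\frac\mu2|\nabla\ell_x-\nabla\ell|^2\quad\text{for all }\ell\in\mathcal L,
\end{equation}
then $f(x)=\ell_x(x)$ and $\nabla f(x)=\nabla\ell_x$.
\end{lemma}
\begin{proof}
Take $f=M_\mu\varphi$ with $\varphi=\max_\ell(\ell+\mu|\nabla\ell|^2/2)$, so that $f\ge\ell$ for all $\ell\in\mathcal L$. The choice $\xi=x-\mu\nabla\ell_x$ gives
\[
f(x)\le\max_\ell\Big\{\ell(x)+\frac\mu2|\nabla\ell-\nabla\ell_x|^2\Big\}=\ell_x(x).
\]
Thus $\ell_x$ is tangent to $f$ at $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:const}

The second inequality of the theorem follows by separating the cases $C\gamma T/R\le\log T$ and $C\gamma T/R>\log T$. For the first, it suffices to obtain each of the three terms, truncated at one. Proposition~\ref{prop:sc} gives the third. In this appendix the $\sigma_k$ have independent uniform entries $\pm\sqrt N$. We bound the error for a random $f$, and some realization then satisfies the same bound.

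\subsection{The exponential term}

We may take $C\ge2$ and assume $\gamma T/R\le\log T$, since otherwise the third term is larger. Put
\[
N=\lceil8\gamma T/R\rceil+1,\qquad m=\lfloor R/(8\gamma)\rfloor+1,\qquad \varrho=R/\sqrt N,
\]
and define
\[
\varphi_k=\max\Big\{0,\ \max_{j\le k}4^{-j}(1-a_j)\Big\},\qquad f=M_{1/16}\varphi_N .
\]
Then $f_*=0$ is attained at $\sum_k\sigma_k$, whose $\ell_\infty$-norm is $R/\varrho$.

Cut time into at most $N-1$ phases of at most $m$ queries each. Consider the \emph{truncated run}, in which phase $k$ is answered using $M_{1/16}\varphi_k$. Its points in phase $k$ are independent of $\sigma_l$ for $l>k$, and the first of them is also independent of $\sigma_k$. All points have $\ell_\infty$-norm at most $T$. By \eqref{eq:hoeff}, w.h.p.\ all the corresponding $|a_l|$ and $|a_k|$ are at most $1/16$. By \eqref{eq:speed}, $a_k\le3/16$ throughout phase $k$.

Within distance $1/16$ of a point of phase $k$, the $k$-th piece is then at least $\frac34 4^{-k}$, while later pieces are at most $\frac98 4^{-k-1}$. So $\varphi_N=\varphi_k$ on this ball, and the two envelopes give the same answer. By induction, the true run equals the truncated run.

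The truncated output is independent of $\sigma_N$, so $a_N(\hat x)\le0$ with probability at least $1/2$. In that case $f(\hat x)\ge4^{-N}/2$. By \eqref{eq:scale}, the expected error is $\gtrsim LdR^24^{-N}/N\gtrsim LdR^2e^{-C\gamma T/R}$.

\subsection{The middle term}

Put
\[
\varrho=\gamma,\qquad N=\lceil(32T)^{2/3}\rceil+1,\qquad m=\lfloor\sqrt N/16\rfloor,\qquad A=\frac{R}{48\gamma\sqrt N}.
\]
Then $(N-1)m\ge T$. We may assume $A\ge1$, since otherwise the third term dominates the middle one up to a constant. All queries lie in $S=\Z^{2D}\cap[-T,T]^{2D}$.

\paragraph{Step 1: dense directions.}
Let $\omega^i$ be uniform on $[1/2,1]$ and let $\epsilon_k^i$ be uniform signs, all independent. For $k\le N$ define
\[
\nu_k^i=\omega^i\epsilon_k^i\,\mathbf 1\big\{|\epsilon^i_1+\dots+\epsilon^i_j|\le2\sqrt N\text{ for all }j<k\big\}.
\]
The stopping rule ensures $\|\sum_k\nu_k\|_\infty\le3\sqrt N$.

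\begin{lemma}\label{lem:grid}
There is a universal $c_1>0$ such that w.h.p.\ $\ip{\nu_k}{\sum_l\nu_l}\ge1/4$ for all $k$, and
\[
\dist(z,E)^2\ge c_1\min\{1,|z|^2\}\quad\text{for all }z\in\Z^D\text{ with }|z|\le2T .
\]
\end{lemma}
\begin{proof}
By Kolmogorov's inequality, each indicator equals one with probability at least $3/4$. The expected Gram matrix of the $\nu_k$ is therefore diagonal with entries in $[7/16,1]$. By Hoeffding's inequality, w.h.p.\ every entry is within $1/(8N)$ of its mean. This proves the first claim. It also gives $\|\beta\|/2\le|e_\beta|\le2\|\beta\|$ for $e_\beta=\sum_k\beta_k\nu_k$, where $\|\beta\|$ is the ordinary Euclidean norm.

Fix $\beta\neq0$. The variable $X=e_\beta^i/\omega^i$ is a stopped Rademacher sum, so $\E X^2\ge\frac34\|\beta\|^2$ and $\E X^4\le3\|\beta\|^4$. By the Paley--Zygmund inequality, $|X|\ge\|\beta\|/2$ with probability at least $1/12$. Given $X\ne0$, the probability that $\omega^iX$ is within $s$ of $\Z$ is at most $2s(1+2/|X|)$. Hence each coordinate of $e_\beta$ is at distance at least $\min\{1,\|\beta\|\}/40$ from $\Z$ with probability at least $1/24$. The coordinates are independent, so with probability at least $1-e^{-cD}$,
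\begin{equation}\label{eq:far}
\dist(e_\beta,\Z^D)\ge c\min\{1,\|\beta\|\}.
\end{equation}

We have $\|e_\beta\|_\infty\le\sqrt N\|\beta\|$. A net of mesh $c'/N$, with $c'$ small and $e^{O(N\log T)}$ points, therefore extends \eqref{eq:far} w.h.p.\ to all $1/(2\sqrt N)\le\|\beta\|\le4T$, with a smaller $c$. For $\|\beta\|\le1/(2\sqrt N)$ the left side equals $|e_\beta|$, and \eqref{eq:far} follows by homogeneity.

Finally, let $e_\beta$ be the projection of $z$ onto $E$. Then $\|\beta\|\le4T$, so $|z-e_\beta|\gtrsim\min\{1,|e_\beta|\}$. Conclude with $|z|\le|e_\beta|+|z-e_\beta|$.
\end{proof}

\paragraph{Step 2: values and gradients on the grid.}
Put $\psi_1=1$ and $\psi_k(x)=\min\{1,\max\{0,4b_{k-1}(x)\}\}$ for $k\ge2$. Consider the \emph{pieces}
\[
h_0=-A,\qquad P_k=\psi_k-a_k,\qquad Q_k=2(a_k-b_k)\qquad(k\le N),
\]
enumerated as $h_0,\dots,h_{2N}$. Their \emph{slopes} $g_i$ are $0$, $-\sigma_k$ and $2(\sigma_k-\nu_k)$ respectively, so $|g_i|^2\le8$. The slopes deliberately ignore the non-convex terms $\psi_k$.

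Fix $\lambda=\min\{c_1/16,1/100\}$ and $\zeta=1/(16N)$. For a probability vector $p$, write $g(p)=\sum_ip_ig_i$. For $x\in S$, maximize
\[
J_x(p,r)=\sum_ip_ih_i(x)+\ip ry-\frac\lambda2\big(|g(p)|^2+|r|^2\big)
\]
over probability vectors $p$ and vectors $r$ in the $y$-space, subject to $\ip r{\nu_k}\le\zeta(1-p_0)$ for all $k$. At a maximizer $(p_x,r_x)$, the vectors $g(p_x)$ and $r_x$ are unique. Let $\ell_x$ be the affine function with value $J_x(p_x,r_x)$ at $x$ and gradient $g(p_x)+r_x$.

\paragraph{Step 3: these data come from a smooth convex function.}
Work on the event of Lemma~\ref{lem:grid}; off this event take $f=0$. Set
\[
\mathcal L=\{\ell_x:x\in S\}\cup\{-A,\ -a_N-\lambda/2\},\qquad x_*=3A\sum_k\sigma_k+16A\sum_k\nu_k .
\]
Then $\|x_*\|_\infty\le48A\sqrt N=R/\varrho$. We verify \eqref{eq:interp} with $\mu=\lambda/4$ at every $x\in S$, and at $x_*$ for the constant function $-A$.

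Since $J_x$ is a concave quadratic on a convex set, every feasible $(p,r)$ satisfies
\begin{align}
\ell_x(x)&\ge J_x(p,r)+\frac\lambda2\big(|g(p)-g(p_x)|^2+|r-r_x|^2\big)\notag\\
&\ge J_x(p,r)+\frac\mu2|g(p)+r-\nabla\ell_x|^2+\frac\lambda4|r-r_x|^2 .\label{eq:conc}
\end{align}
Taking $r=0$, with $p$ concentrated on $h_0$ or on $P_N$, handles the two extra members of $\mathcal L$.

Next take $(p,r)=(p_{\tilde x},r_{\tilde x})$ with $\tilde x\in S$, and put $z=y-\tilde y$. Since $z$ has integer entries, $|\ip{\nu_k}z|\le\|z\|_1/D\le|z|^2$. Hence
\[
J_x(p_{\tilde x},r_{\tilde x})\ge\ell_{\tilde x}(x)-\max_k|\psi_k(x)-\psi_k(\tilde x)|\ge\ell_{\tilde x}(x)-4\min\{1,|z|^2\}.
\]
The constraints do not involve the component of $r$ orthogonal to $E$, so this component of $r_x$ equals that of $y/\lambda$. Lemma~\ref{lem:grid} gives
\[
\frac\lambda4|r_{\tilde x}-r_x|^2\ge\frac{\dist(z,E)^2}{4\lambda}\ge4\min\{1,|z|^2\}.
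\]
With \eqref{eq:conc}, this proves \eqref{eq:interp} on $S$.

At $x_*$ we have $a_k=3A$ and $b_k\ge4A$. So every piece other than $h_0$ is at most $-2A$, whatever values in $[0,1]$ are substituted for the $\psi_k$. Also $\ip r{x_*}\le A(1-p_0)$ for feasible $(p,r)$. Therefore
\[
\ell_x(x_*)\le-A-\frac\lambda2\big(|g(p_x)|^2+|r_x|^2\big)\le-A-\frac\mu2|\nabla\ell_x|^2 .
\]
The same bound is immediate for $-a_N-\lambda/2$.

Lemma~\ref{lem:interp} now gives a convex $f$ with $(4/\lambda)$-Lipschitz gradient that is tangent to $\ell_x$ at each $x\in S$. It satisfies $f_*=f(x_*)=-A$ and $f\ge-a_N-\lambda/2$.

\paragraph{Step 4: each link takes $m$ steps.}
Cut time into at most $N-1$ phases of at most $m$ queries each. In phase $k$, call $P_1,\dots,P_k,Q_1,\dots,Q_{k-1}$ \emph{revealed}. The truncated run answers phase $k$ as in Step 2, but with $p$ supported on the revealed pieces and with only the constraints for $\nu_1,\dots,\nu_{k-1}$. Its optimal $r$ is the projection of $y/\lambda$ onto a convex set containing $0$, so $|r|\le T/\lambda$.

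In this run, the points and the vectors $r$ of phase $k$ are determined by the seed, $\omega$, $\sigma_1,\dots,\sigma_k$ and $\epsilon_1,\dots,\epsilon_{k-1}$. Given these, each $\nu_l$ with $l\ge k$ has independent centered entries. The first point of the phase is also independent of $\sigma_k$. Since $D/(N^2T^2)\gtrsim T^{2/3}$, Eqs.~\eqref{eq:hoeff} and \eqref{eq:speed} show that w.h.p., at every query of every phase $k$,
\[
a_k\le\tfrac3{32},\qquad |a_l|\le\tfrac1{32}\ \ (l>k),\qquad |b_l|\le\tfrac1{32}\ \text{ and }\ \ip r{\nu_l}\le\zeta\ \ (l\ge k).
\]

At such a query, all unrevealed pieces, including $h_0$, are at most $1/4$. Some revealed piece is at least $1/2$. To see this, let $j\le k$ be the first index with $a_j\le1/2$. If $j=1$ or $b_{j-1}\ge1/4$, then $P_j\ge1/2$. Otherwise $Q_{j-1}\ge1/2$.

Moving mass of $p$ from an unrevealed piece to this piece preserves feasibility in the full problem. It increases $J_x$ at rate at least $1/4-16\lambda>0$. So a maximizer of the full problem is feasible for the truncated one. Conversely, the truncated maximizer is feasible for the full problem, because $\ip r{\nu_l}\le\zeta$ for $l\ge k$. The two answers agree, and by induction so do the two runs.

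The truncated output is independent of $\sigma_N$. Thus, with probability at least $1/3$, the true run has $a_N(\hat x)\le0$ and $f(\hat x)-f_*\ge A-\lambda/2\ge A/2$. By \eqref{eq:scale}, the expected error is $\gtrsim Ld\gamma^2A\gtrsim Ld\gamma RT^{-1/3}$. \qed

\section{Proof of Theorem~\ref{thm:schedule}(a)}\label{app:sched}

There is now no fixed grid. We cut time into windows in which the iterates stay close to a shifted grid, and we build $f$ while the method runs. Let $\kappa=1/800$, let $C_0$ be a large universal constant, and put
\[
\varrho=\frac{R}{C_0T\log^4T},\qquad J=\Big\lceil2\sqrt{C_0/\kappa}\;T^{2/3}\log^2T\Big\rceil,
\]
\[
N=\lceil4J\log T\rceil,\qquad m=\lfloor\sqrt N/2\rfloor,\qquad A=8J .
\]
In the unit $\varrho$, the steps are at most $T^2$ and their total variation is at most $V=C_0T^{1/3}\log^4T$.

\paragraph{Step 1: windows and links.}
Split $\{1,\dots,T\}$ greedily into maximal intervals $I$ such that $\sum_{t\in I}|\gamma_t-\gamma_{t_0}|\le\kappa$, where $t_0=\min I$. For each interval but the last, let $V_I$ be the variation from $t_0$ to the start of the next interval. Maximality gives $|I|V_I>\kappa$. By the Cauchy--Schwarz inequality, there are at most $1+\sqrt{TV/\kappa}$ intervals.

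We turn the intervals into \emph{windows} and schedule the creation of \emph{links}.
\begin{itemize}
\item If $\gamma_{t_0}\ge1$, the interval is one window, of \emph{mesh} $\gamma=\gamma_{t_0}$. We create $1+\lceil\log_2\gamma\rceil$ links at time $t_0$, and one more at each time $t_0+m,t_0+2m,\dots$ in the window.
\item If $\gamma_{t_0}<1$, the interval is cut into as few windows of length at most $m$ as possible. Each has mesh $\gamma=1$ and a single link, created at its first time.
\item The output $x_{T+1}\triangleq\hat x$ forms a last window, with mesh $1$ and a single link.
\end{itemize}
There are at most $2+\sqrt{TV/\kappa}+T/m\le J$ windows. The number $N'$ of links is at most $J(2+2\log_2T)+T/m\le N$. All of this depends only on the schedule.

Number the windows and links from $1$, in order of time. If link $j$ is preceded by $i$ links in its own window, and this is the $w$-th window with mesh $\gamma$, put
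\[
\theta_j=\min\{2^i,\gamma\},\qquad H_j=-4w .
\]

\paragraph{Step 2: the adversary.}
Let $g_1,\dots,g_{N'-1}$ be independent vectors in the $y$-space with independent standard Gaussian coordinates. A link $j$ scheduled at time $t$ is created after $x_t$ is known and before it is answered, as follows.
\begin{itemize}
\item Put $Y_j=\Span(y_1,\dots,y_t)$.
\item Let $\sigma_j$ be a vertex of the polytope of vectors supported on block $j$, with entries in $[-\sqrt N,\sqrt N]$, and orthogonal to $x_1,\dots,x_t$. All but at most $T+1$ entries in the block equal $\pm\sqrt N$, so $1/2\le|\sigma_j|^2\le1$.
\item If $j>1$, let $\nu_{j-1}$ be the component of $g_{j-1}$ orthogonal to $Z_{j-1}\triangleq Y_j+\Span(\nu_1,\dots,\nu_{j-2})$.
\end{itemize}
The pieces are
\[
P_j=H_j-a_j+\begin{cases}4&\text{if $j$ is first in its window},\\ 3200\,\dist(y,E+Y_j)&\text{otherwise},\end{cases}
\]
and $Q_j=H_j+a_j-b_j-\theta_j$ for $j<N'$. They are all convex. Let $\varphi$ be the maximum of $-A$ and all the pieces. Put $G=3201$, $\lambda=1/(2G^2)$ and $f=M_\lambda\varphi$.

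At time $t\le T$, let $k$ be the latest link and $E_k=\Span(\nu_1,\dots,\nu_{k-1})$. Let $\varphi_t$ be the maximum of $-A,P_1,\dots,P_k,Q_1,\dots,Q_{k-1}$, with $E$ replaced by $E_k$. The adversary answers with the value and gradient of $M_\lambda\varphi_t$ at $x_t$.

\paragraph{Step 3: a good realization.}
The following three properties hold w.h.p.
\begin{enumerate}
\item[(i)] All $|g_j|^2$ and $|\nu_j|^2$ lie in $[1/2,2]$, and $\sum_j|g_j-\nu_j|\le\kappa/(2T^3)$.
\item[(ii)] Clipping the entries of $\sum_j\nu_j$ at $\pm2\sqrt{N\log T}$ changes this vector by at most $1/(8G)$ in the norm $|\cdot|$.
\item[(iii)] For every $j<N'$, with $\gamma$ the mesh of its window,
\[
\dist(\beta g_j+z,\gamma\Z^D)\ge\min\{\beta,\gamma\}/50
\]
for all $\beta\in[1/4,T^4]$ and all $z\in Z_j+\Span(g_l:l>j)$ with $|z|\le T^4$.
\end{enumerate}

The space $Z_j$ depends only on $g_1,\dots,g_{j-1}$ and has dimension at most $2T$. Thus $\E\sum_j|g_j-\nu_j|\le T\sqrt{2T/D}\lesssim T^{-7/2}$. Markov's inequality and the concentration of $|g_j|$ give (i).

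Each coordinate of $\sum_j\nu_j$ is a martingale with conditionally Gaussian increments of variance at most one. Integrating its tail bound $2e^{-s^2/(2N)}$ shows that the expected squared clipping error is at most $4N/T^2$. This gives (ii).

For (iii), condition on all $g_l$ with $l\ne j$. This fixes the space in which $z$ ranges, and its dimension is at most $3T$. For fixed $(\beta,z)$, each coordinate of $\beta g_j+z$ modulo $\gamma$ has density at most $1/\gamma+1/\beta$. It is therefore within $\min\{\beta,\gamma\}/16$ of $\gamma\Z$ with probability at most $1/4$. With probability at least $1-e^{-D/8}$, at least half of the coordinates are farther away, and the distance is at least $\min\{\beta,\gamma\}/23$. Take a union bound over $j$ and over nets of mesh $10^{-3}$ in $\beta$ and $z$, which have $e^{O(T\log T)}$ points. Together with $|g_j|\le2$, this proves (iii).

Fix a realization satisfying (i)--(iii). All pieces are then $G$-Lipschitz.

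\paragraph{Step 4: following $\nu_j$ creates a tracking error.}
Fix $t\le T$ with latest link $k$. Let its window start at $t_0$ and have mesh $\gamma$. We claim that, for every link $j<k$ of this window,
\begin{equation}\label{eq:track}
b_j(x_t)\ge\theta_j\quad\Longrightarrow\quad\rho\triangleq\dist(y_t,E_k+Y_{j+1})\ge\theta_j/400 .
\end{equation}
Such a link exists only if $\gamma=\gamma_{t_0}\ge1$. In that case $y_t-y_{t_0}\in\gamma\Z^D+[-\kappa,\kappa]^D$, by the definition of the window.

We may assume $\rho<\theta_j/4$. Write the projection of $y_t$ onto $E_k+Y_{j+1}$ as an orthogonal sum
\[
w=z_0+\sum_{j\le l<k}\beta_l\nu_l,\qquad z_0\in Z_j .
\]
Since $|w|\le|y_t|\le T^3$, all $|\beta_l|\le2T^3$. Also
\[
\beta_j=\frac{\ip{\nu_j}w}{|\nu_j|^2}\ge\frac{\theta_j-\sqrt2\rho}{2}\ge\frac{\theta_j}{4}.
\]
Put $z=z_0-y_{t_0}+\sum_{j<l<k}\beta_lg_l$. By (i), $\beta_jg_j+z$ is within $\kappa$ of $w-y_{t_0}$. Hence $|z|\le T^4$, and $\beta_jg_j+z$ is within $\rho+2\kappa$ of $\gamma\Z^D$. Since $y_{t_0}\in Y_{j+1}\subset Z_j$, property (iii) applies and gives $\rho+2\kappa\ge\theta_j/200$. As $\theta_j\ge1$, this proves \eqref{eq:track}.

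\paragraph{Step 5: $\varphi_t(x_t)\ge H_k+1$.}
Suppose instead that every piece of $\varphi_t$ is below $H_k+1$ at $x_t$. We show by induction that $a_j(x_t)>3\theta_j$ for every link $j\le k$ of the current window. For the first link, this follows from the bound on $P_j$, because $\theta_j=1$. If it holds for some $j<k$, the bound on $Q_j$ gives $b_j>2\theta_j-1\ge\theta_j$. The bound on $P_{j+1}$ and \eqref{eq:track} then give
\[
a_{j+1}>8\theta_j-1\ge3\theta_{j+1}.
\]
Thus $a_k(x_t)>3\theta_k=3\gamma$.

However, $a_k$ vanished at the current iterate when link $k$ was created. Fewer than $m$ steps have been made since then, each of size at most $2\gamma$. By \eqref{eq:speed}, $a_k(x_t)\le\gamma$, a contradiction.

\paragraph{Step 6: the answers are those of $f$.}
Let $\Pi$ be the orthogonal projection onto
\[
S_t=\Span(x'_1,\dots,x'_t,\ y_1,\dots,y_t,\ \sigma_1,\dots,\sigma_k,\ \nu_1,\dots,\nu_{k-1}).
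\]
All vectors $\sigma_l,\nu_l$ created later are orthogonal to $S_t$. In particular $\Pi(E+Y_j)=E_k+Y_j$ for $j\le k$. It follows that
\[
\varphi_t\ge\varphi_t\circ\Pi\qquad\text{and}\qquad\varphi\ge\varphi_t\circ\Pi .
\]
By the first inequality, the proximal point $\xi$ of $\varphi_t$ at $x_t$ lies in $S_t$. Moreover $|\xi-x_t|\le1/(2G)$, so Step 5 gives $\varphi_t(\xi)\ge H_k+1/2$.

At $\xi$, the pieces of $\varphi_t$ agree with the corresponding pieces of $\varphi$. For $l>k$ we have $a_l(\xi)=b_{l-1}(\xi)=0$, and the $y$-part of $\xi$ lies in $E+Y_l$. Since the level drops by $4$ at each new window, all pieces with index $l>k$ are at most $H_k$ at $\xi$. Finally, $a_k(x_t)\le\theta_k$ gives $Q_k(\xi)\le H_k+1/(2G)$. Hence $\varphi(\xi)=\varphi_t(\xi)$.

Together with $\varphi\ge\varphi_t\circ\Pi$ and $x_t\in S_t$, this shows that $\xi$ is also the proximal point of $\varphi$ at $x_t$. So $f$ and $M_\lambda\varphi_t$ have the same value and gradient there. As the method is deterministic, the constructed run is its run on $f$.

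\paragraph{Step 7: the error.}
At the point $2A\sum_j\sigma_j/|\sigma_j|^2+8A\sum_j\nu_j$ we have $a_j=2A$, $b_j\ge4A$ and $y\in E$. All $P_j$ and $Q_j$ are therefore at most $-2A$ there. Let $x_*$ be obtained from this point by clipping $\sum_j\nu_j$ as in (ii). The pieces remain at most $-A$, so $x_*$ minimizes $\varphi$ and $f$, and $f_*=-A$. For $C_0$ large enough,
\[
\|x_*\|_\infty\le16A\sqrt{N\log T}\le CC_0^{3/4}T\log^4T\le R/\varrho ,
\]
where $C$ does not depend on $C_0$.

The last piece $P_{N'}$ is affine and $a_{N'}(\hat x)=0$. Thus $f(\hat x)\ge4-4J-\lambda/2$, and $f(\hat x)-f_*\ge4J$. By \eqref{eq:scale}, the error in the original units is
\[
\gtrsim Ld\varrho^2J\gtrsim\frac{LdR^2}{T^{4/3}\log^6T}.
\]
This completes the proof. \qed

\end{document}
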